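# Optimistic Sample Size Marks the Learning Threshold of Norm-Regularized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic sample size of a target is obtained by linearizing a model at a parameter that already expresses the target. We prove that it also governs global norm-regularized training on Gaussian inputs, at any width.

First, it is a barrier for every individual target. Whatever the bounded labels, a fully-connected network trained on $n$ samples is close to a network of width $\tilde O(n/d)$. With two layers, this means model rank $\tilde O(n)$.

Second, the barrier is attained. Two-layer tanh networks with fully-connected, locally connected or convolutional architecture recover every incoherent target with exactly zero error from its optimistic sample size times a polylogarithm. The target may have any polynomial number of neurons.

Width is therefore free and connections are costly, in the proportions predicted by the optimistic estimate. The resulting separation between architectures exceeds what rotation equivariance can prove.

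## 1 Introduction

Large neural networks (NNs) often fit a target from far fewer samples than they have parameters, and the number they need depends strongly on the architecture. Worst-case theory explains little of this, because it assigns one number to a whole function class. Zhang et al. [1] proposed a number for each target, its *optimistic sample size*, and made three predictions from it:

1. Well-tuned training recovers the target from about this many samples.
2. Training on $n$ samples returns a function whose optimistic sample size is at most $n$.
3. Extra neurons cost no samples, whereas extra connections cost many.

These predictions rest on linearization and experiments. The later guarantees in [2, 3] are local to the parameters expressing the target. In this work, we prove quantitative forms of all three for global minimizers of a norm-regularized loss.

Even the lower bound is not automatic. Dimension counting shows that no method beats the estimate for *almost all* targets of a given width. However, convolutional targets form a null set among fully-connected ones, and a network might exploit their structure. Comparing architectures therefore requires a bound for each individual target.

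Our argument can be read as a budget. A fully-connected NN can memorize any $n$ bounded labels in dimension $d$ with total weight about $\sqrt{n/d}$. A norm-minimizing learner never spends more than this, and this much weight buys only about $n/d$ neurons. A target that needs more neurons cannot be learned, however short its description. Conversely, we show that an incoherent target becomes the unique cheapest interpolant soon after the sample size passes its parameter count.

Earlier global results do not locate this threshold. Norm-based bounds give small but nonzero error [4]. The recovery results in [5, 6] concern linear targets or targets with at most $d$ neurons, typically orthogonal. The separations between convolutional and fully-connected NNs in [7, 8, 9] use rotation equivariance, which accounts for at most $O(d^2)$ extra samples.

We emphasize that our theorems use an explicit penalty and global minimization. They do not settle the predictions for unregularized gradient descent from small initialization, the method used in the experiments of [1].

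## 2 Optimistic sample size and norm-regularized training

The *model rank* of $f_\theta$ at $\theta$ is the dimension of the span of the functions $\partial_{\theta_i}f_\theta$. The optimistic sample size $R(f^*)$ is its minimum over all $\theta$ expressing $f^*$. For a two-layer fully-connected tanh NN, $R(f^*)=K(d+1)$, where $K$ is the least width expressing $f^*$ [1].

Inputs $x_1,\dots,x_n$ are independent $N(0,I_d)$ vectors. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Gaussian $L^2$ norm. Fix $\beta\in(0,1)$. Constants $c,C>0$ depend only on $\beta$ and, where these appear, on $L$ and $A$. The dimension $d$ is sufficiently large. A quantity is *negligible* if it decays faster than every power of $d$. *With high probability* means outside an event of negligible probability.

**Architectures.** Split $x$ into $J=d/s$ disjoint patches $x^{(j)}\in\mathbb R^s$, and partition the patches into groups of size $b$. A *unit* consists of a group $I$, a kernel $\kappa\in\mathbb R^s$ and output weights $a\in\mathbb R^I$. A two-layer NN is a sum of units,

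$$f_\theta(x)=\sum_i\sum_{j\in I_i}a_{ij}\,\sigma(\kappa_i\cdot x^{(j)}).\tag{1}$$

The case $s=d$ is the fully-connected NN, for which we write $w_i$ in place of $\kappa_i$. The case $b=1$ is the no-sharing CNN, and $b=J$ is the CNN. Our convolutions have stride $s$, whereas those of [1] have stride one. For a target with $k$ units, the counting rule of [1] gives

$$R=k(s+b).$$

**Training.** The output $\hat f$ is any global minimizer of

$$\frac1n\sum_{t=1}^n\big(f_\theta(x_t)-y_t\big)^2+\lambda P(\theta).$$

By $\lambda=0$ we mean minimizing $P$ among interpolants. We consider two rules.

- **Rule T:** model (1) with $\sigma=\tanh$, the constraints $|\kappa_i|\le1$, and $P=\sum_i|a_i|$.
- **Rule W:** a bias-free fully-connected ReLU NN with $L\ge2$ layers, all hidden layers of width $m$, and ordinary weight decay $P=|\theta|^2$.

Let $\mathcal F_M$ be the set of fully-connected NNs with the same activation and depth, hidden widths at most $M$, and unrestricted weights. For two layers, the optimistic sample size of an arbitrary function at accuracy $\varepsilon$ is

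$$R_\varepsilon(f)=(d+1)\min\{M:\operatorname{dist}(f,\mathcal F_M)\le\varepsilon\}.$$

## 3 Learning threshold of simple models

We first consider the model $\sum_j(a_j^2-b_j^2)x_j$, for which small initialization selects a minimum $\ell_1$ interpolant [10]. Such an interpolant can be chosen with at most $n$ nonzero coefficients, so its optimistic sample size is at most $n$. Compressed sensing supplies the converse up to a logarithm.

The same argument gives a two-layer NN with at most $n$ neurons, hence model rank up to $n(d+1)$. This loses a factor $d$, which is precisely the cost of connections that we want to establish.

The linear model suggests a remedy. For $n\le d/4$, its minimum-norm interpolant has norm $O(|y|/\sqrt d)$, which is $O(\sqrt{n/d})$ for bounded labels. The same budget persists for NNs when $n\gg d$. Put

$$|y|_\star=\max\big\{\max_t|y_t|,\ |y|/\sqrt d\big\}.$$

**Lemma 1.** *Let $\sigma$ be tanh or ReLU, and let $d\le n\le d^{1/\beta}$. With high probability, every $y\in\mathbb R^n$ is interpolated by a two-layer fully-connected NN with at most $(n/d)\log^Cd$ neurons, with $|w_i|\le1$ and $\sum_i|a_i|\le|y|_\star\log^Cd$.*

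Bubeck et al. [11] obtained these orders of width and weight for approximate memorization by ReLU NNs with biases. We adapt their idea of moving a random neuron along a direction built from a high-degree Hermite polynomial. The use of cheap interpolation to prove sample lower bounds comes from [12, 13], where it is applied to particular targets.

## 4 Learning threshold of DNNs

### 4.1 A barrier for every target

**Theorem 1.** *Let $d\le n\le d^{1/\beta}$, and train a fully-connected NN by Rule T or Rule W. With high probability, simultaneously for all labels $y$, all widths, all $\lambda\ge0$ and all integers $M\ge(n/d)\log^Cd$,*

$$\operatorname{dist}(\hat f,\mathcal F_M)\le\frac{|y|_\star\log^Cd}{\sqrt M}.$$

If $|y_t|\le1$, then $|y|_\star\le\sqrt{n/d}$. Choosing $M$ to make the right side at most $\varepsilon$ and using the triangle inequality gives the following.

**Corollary 1.** *For two-layer NNs, on the same event, every target with $|f^*|\le1$ and every $\varepsilon\in(0,1]$ satisfy*

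$$R_\varepsilon(\hat f)\le\frac{n\log^Cd}{\varepsilon^2},\qquad\text{and}\qquad \|\hat f-f^*\|\le\varepsilon\ \Longrightarrow\ n\ge\frac{\varepsilon^2R_{2\varepsilon}(f^*)}{\log^Cd}.$$

The first inequality is the predicted bias toward low model rank. The second has no exceptional targets. The width and $\lambda$ may even be tuned with full knowledge of $f^*$ and the data.

### 4.2 Near-optimism of two-layer fully-connected and convolutional NNs

Call a target of the form (1) *incoherent* if it has $k\le d^{1/\beta}$ units, with $a_i\ne0$, $|\kappa_i|=1$, and

$$|\kappa_i\cdot\kappa_{i'}|\le d^{-\beta}\qquad\text{whenever } i\ne i' \text{ and } I_i=I_{i'}.$$

Independent uniformly random kernels satisfy this with high probability when $s\ge d^{3\beta}$. Since $\beta$ is arbitrary, any polynomial number of units is allowed.

**Theorem 2.** *Let $f^*$ be an incoherent tanh target, and let $R=k(s+b)$. Apply Rule T with $\lambda=0$ to an NN of the same architecture, of any width large enough to contain the units of $f^*$.*

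*(i) If $n\ge R\log^Cd$, then with high probability every minimizer satisfies $\hat f=f^*$.*

*(ii) If $n<R-k$, then almost surely no minimizer satisfies $\hat f=f^*$.*

No condition is placed on the sizes or signs of the output weights. The correction $-k$ counts the constraints $|\kappa_i|=1$.

For fully-connected NNs, the error below the threshold is a constant fraction of the signal.

**Theorem 3.** *Let $f^*=\sum_{i=1}^Ka_i\sigma(w_i\cdot x)$ be incoherent, with $1\le|a_i|\le A$ and $\|f^*\|^2\le AK$. Train a two-layer fully-connected NN by Rule T if $\sigma=\tanh$, or by Rule W if $\sigma$ is ReLU. If $d\le n\le Kd/\log^Cd$, then with probability $1-o(1)$, for all widths and all $\lambda\ge0$,*

$$\|\hat f-f^*\|^2\ge c\,\|f^*\|^2 .$$

The condition on $\|f^*\|$ is typical: independent random signs $a_i$ give $\mathbb E\|f^*\|^2\le K$. For tanh NNs, the relative error thus falls from a constant to exactly zero within a polylogarithmic factor of the optimistic sample size.

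### 4.3 The cost of width and of connection

Take an incoherent CNN target with $k$ kernels, all $a_{ij}\neq0$, and $kJ\le d^{1/\beta}$. It is also an incoherent target with $kJ$ units for the other two architectures. Theorem 2 gives its exact-recovery thresholds up to polylogarithmic factors.

| Architecture | Threshold | Example: $s=J=\sqrt d,\ k=d^{3/2}$ |
|---|---|---|
| CNN | $k(s+J)$ | $d^2$ |
| No-sharing CNN | $kJ(s+1)$ | $d^{5/2}$ |
| Fully-connected NN | $kJ(d+1)$ | $d^3$ |

None of these depends on the width of the trained network. Raising the number of connections per neuron from $s$ to $d$ multiplies the threshold by $(d+1)/(s+1)$, the ratio predicted in [1].

Equivariance cannot give the last row in general. All rotations of these CNNs form an analytic family with at most $d^2/2+k(s+J)$ parameters. Twice that many generic samples, plus one, identify its members [14]. In the example, an equivariant learner therefore succeeds with $O(d^2)$ samples, while the fully-connected NN needs about $d^3$.

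### 4.4 Role of incoherence

The barrier holds for all targets, but attaining it requires some assumption. The following example is in the spirit of [13].

**Proposition 1.** *Let $f^*(x)=\sin(\omega\,e\cdot x)$ with $|e|=1$ and $\omega=\log^2d$. For tanh NNs and each fixed $\varepsilon>0$, we have $R_\varepsilon(f^*)=O(d\log^4d)$. Nevertheless, if $d\le n\le d^{1/\beta}$, a fully-connected NN of width at least $n$ trained by Rule T satisfies $\|\hat f-f^*\|^2\ge\|f^*\|^2-o(1)$ with high probability.*

## 5 Conclusions and discussion

For norm-regularized two-layer NNs, a count of tangent directions at the target determines a global learning threshold. It bounds the sample size of fully-connected NNs from below for every target, and all three architectures attain it on incoherent targets.

### 5.1 Mechanism of near-optimism

Recovery is certified by a weighting of the samples that correlates more with the target's units than with any other unit. At the population level, such a weighting has size $\sqrt k$. Sampling perturbs its correlations, uniformly over units, by about $\sqrt k\sqrt{(s+b)/n}=\sqrt{R/n}$. The width of the trained network never enters.

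Hermite certificates appear at the population level in [15]. Our sampling step is the golfing scheme of Gross [16], which Poon, Keriven and Peyré [17] extended to continuous dictionaries. Their worked examples carry higher powers of the dimension, whereas reaching $R$ requires linear dependence.

### 5.2 Implicit bias of gradient descent

At large width, the two-layer problems are convex in the distribution of units, and under suitable conditions their minimizers are limits of gradient dynamics [18]. We make no claim about running time. Small initialization does not minimize a norm in general [19], so the unregularized problem remains open. Our proof reduces its lower-bound half to a norm estimate: Theorem 1 applies to any two-layer method whose output has $\sum_i|a_i||w_i|\le|y|_\star\log^Cd$.

## Appendix A. Proofs of the sample size estimates

Let $\mathrm{He}_p$ be the monic Hermite polynomials, $h_p=\mathrm{He}_p/\sqrt{p!}$, and $Z$ a standard normal variable. Besides scalar concentration inequalities, we use four standard facts.

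- **Hypercontractivity.** A polynomial $g$ of degree $p$ in Gaussian variables has $\|g\|_{L^q}\le q^{p/2}\|g\|$ for $q\ge2$. For fixed $p$, it follows that $|g|\le\|g\|\log^pd$ with high probability.
- **Maurey's lemma** [20]. If $f=\sum_if_i$ in a Hilbert space, then some linear combination of at most $M$ of the $f_i$ is within $M^{-1/2}\sum_i\|f_i\|$ of $f$.
- **Bernstein's polynomial inequality.** A polynomial $F$ of degree at most $q$ has $|F'(0)|\le q\max_{[-1,1]}|F|$.
- **Matrix Chernoff bound** [21]. If independent $n\times n$ matrices satisfy $0\preceq\Gamma_i\preceq BI$ and $\sum_i\mathbb E\Gamma_i\succeq\mu I$, then $\sum_i\Gamma_i\succeq\mu I/2$ with probability at least $1-ne^{-\mu/(8B)}$.

### A.1 Economical interpolation (Lemma 1)

Let $\rho_{tt'}$ be the cosine of the angle between $x_t$ and $x_{t'}$, and let $X$ be the data matrix. With high probability,

$$\Big|\frac{|x_t|^2}{d}-1\Big|\le d^{-1/3},\qquad|\rho_{tt'}|\le\frac{\log d}{\sqrt d}\quad(t\ne t'),\qquad\|X\|_{\rm op}\le3\sqrt n .$$

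Fix such inputs. All remaining randomness is auxiliary, and all estimates are uniform in the labels.

**Step 1: Reproduce the labels by derivatives of neurons.**

Let $u,\xi$ be independent $N(0,I_d/(64d))$ vectors. Put $\nu_t=|x_t|/(8\sqrt d)$ and $Z_t=u\cdot x_t/\nu_t$. The $Z_t$ are standard normal with correlations $\rho_{tt'}$. Define

$$\sigma_t(z)=\mathbb E\,\sigma(z+\xi\cdot x_t),\qquad c_t=\mathbb E[\sigma_t'(\nu_tZ)h_p(Z)]=2^{-p/2}\,\mathbb E[\sigma'(\sqrt2\nu_tZ)h_p(Z)].$$

Since $\sigma'$ is bounded and nonconstant, $\sigma'(\sqrt2Z/8)$ has infinitely many nonzero Hermite coefficients. Fix $p\ge6/\beta$ indexing one of them. As $\nu_t\to1/8$ uniformly, we have $c\le|c_t|\le1$. Also $n\max_{t\ne t'}|\rho_{tt'}|^p=o(1/n)$. In particular, the matrices $(\rho_{tt'}^p)$ and $(\rho_{tt'}^{p+1})$ have eigenvalues in $[1/2,2]$.

For $|y|_\star\le1$, set

$$V(u)=\sum_t\frac{y_t\,h_p(Z_t)}{c_t|x_t|^2}\,x_t .$$

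Hermite orthogonality gives

$$\mathbb E\big[\sigma_t'(u\cdot x_t)\,V\cdot x_t\big]=\sum_{t'}y_{t'}\frac{c_t|x_t|}{c_{t'}|x_{t'}|}\rho_{tt'}^{p+1}=y_t+\epsilon_t,\qquad|\epsilon_t|\le1/n.\tag{2}$$

The eigenvalue bound gives

$$\mathbb E|V|^2\le C|y|^2/d\le C,\qquad\mathbb E(V\cdot x_t)^2\le C\sum_{t'}y_{t'}^2\rho_{tt'}^2\le C\log^2d .$$

Put $\Lambda=\log^{p+2}d$. Call $u$ *good* if $|u|\le1/4$, $|V|\le\Lambda/4$, and for all $t$ both $|u\cdot x_t|\le\log d$ and $|V\cdot x_t|\le\Lambda$. By hypercontractivity, $u$ is good with high probability.

**Step 2: Replace derivatives by neurons.**

Let $\mathcal W=\{w:|w|\le1,\ \max_t|w\cdot x_t|\le3\log d\}$. For $r\in\mathbb R^n$, put

$$S(r)=\max_{w\in\mathcal W}\Big|\sum_tr_t\sigma(w\cdot x_t)\Big|,\qquad N(r)=\max_{|y|_\star\le1}r\cdot y .$$

For good $u$ and $|z|\le1$, consider $F(z)=\sum_tr_t\sigma_t((u+zV/\Lambda)\cdot x_t)$. The vector $u+zV/\Lambda+\xi$ lies in $\mathcal W$ with high probability over $\xi$. Hence $|F(z)|\le S(r)+\delta|r|_1$ with $\delta$ negligible.

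Gaussian integration by parts and $|\sigma'|\le1$ give $|\sigma_t^{(q+1)}|\le9^q\sqrt{q!}$. For $q=\lceil\log d\rceil$, the degree-$q$ Taylor polynomial of $F$ therefore approximates it on $[-1,1]$ within a negligible multiple of $|r|_1$. Bernstein's polynomial inequality yields

$$\Big|\sum_tr_t\,\sigma_t'(u\cdot x_t)\,V\cdot x_t\Big|=\Lambda|F'(0)|\le q\Lambda S(r)+\delta'|r|_1,$$

with $\delta'$ negligible.

Average over $u$. By Cauchy–Schwarz, the bad $u$ contribute a negligible multiple of $|r|_1$. Using (2) and maximizing over $y$, we get

$$N(r)\le q\Lambda S(r)+2|r|_1/n .$$

Since $|r|_1\le\sqrt nN(r)$, this gives $N(r)\le2q\Lambda S(r)$ for every $r$. By convex separation, every $y$ satisfies

$$y\in2q\Lambda|y|_\star\operatorname{conv}\big\{\pm(\sigma(w\cdot x_t))_t:w\in\mathcal W\big\}.\tag{3}$$

**Step 3: Reduce the number of neurons.**

The vectors in (3) have entries bounded by $3\log d$. Sample $M_1$ of them from the convex combination. By Hoeffding's inequality, some outcome leaves a residual $y'$ with

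$$|y'|_\star\le\sqrt{n/d}\,\max_t|y_t'|\le Cq\Lambda|y|_\star\log d\,\sqrt{\frac{n\log n}{dM_1}}.$$

This is at most $|y|_\star/2$ for $M_1=\lceil(n/d)\log^Cd\rceil$. Repeat the construction on the residual $\lceil\log^2d\rceil$ times. The total weight is at most $4q\Lambda|y|_\star$, and the last residual is a negligible multiple of $|y|_\star$.

**Step 4: Fit the last residual exactly.**

For $w\sim N(0,I_d/(32d))$, let

$$\Gamma(w)_{tt'}=\sigma'(w\cdot x_t)\,\sigma'(w\cdot x_{t'})\,x_t\cdot x_{t'}.$$

Then $0\preceq\Gamma(w)\preceq9nI$. Each term of the Hermite expansion of $\mathbb E\Gamma$ is positive semidefinite, and the degree-$p$ term gives $\mathbb E\Gamma\succeq cdI$.

Draw $M_2=\lceil(n/d)\log^2d\rceil$ independent copies $w_i$. By the matrix Chernoff bound and a union bound, some outcome satisfies $\sum_i\Gamma(w_i)\succeq I$, $|w_i|\le1/2$, and $|w_i\cdot x_t|\ge n^{-4}$ for all $i,t$. The map

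$$(\Delta_i)_i\longmapsto\Big(\sum_i\big[\sigma((w_i+\Delta_i)\cdot x_t)-\sigma(w_i\cdot x_t)\big]\Big)_t$$

then has a differential at $0$ with a right inverse of norm at most $1$. On the ball of radius $n^{-5}$, the map is linear for ReLU and has second derivative at most $d^C$ for tanh. By the contraction principle, the image of this ball contains a ball of radius $d^{-C}$ about $0$.

Scaling the output weights, any residual $y'$ is thus fitted exactly by $2M_2$ neurons of total weight at most $d^C|y'|$. For the residual of Step 3, this is less than $|y|_\star$. ∎

### A.2 Fully-connected NNs with arbitrary labels (Theorem 1)

Let $m_0$ be the width bound in Lemma 1, and let $M\ge m_0$. If the trained width is less than $m_0$, then $\hat f\in\mathcal F_M$. Otherwise the interpolant of Lemma 1 is available. The minimizer's penalty is then at most that of this interpolant, for every $\lambda\ge0$.

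**Step 1: Rule T.**

We obtain

$$\sum_i|\hat a_i|\le|y|_\star\log^Cd.\tag{4}$$

Each neuron has $L^2$ norm at most $1$, so Maurey's lemma gives the claim.

**Step 2: Rule W.**

Write the weight matrices as $W_1,\dots,W_L$, and put $\Pi_l=\prod_{i\le l}\|W_i\|_F$.

Balance the input and output norms of each neuron of the interpolant. Carry its output through any remaining layers by $z=\sigma(z)-\sigma(-z)$, and rescale the layers to have equal norms. The resulting network has $\Pi_L\le2^L|y|_\star\log^Cd$ and $|\theta|^2=L\Pi_L^{2/L}$. Every network has $|\theta|^2\ge L\Pi_L^{2/L}$, so the minimizer obeys the same bound on $\Pi_L$.

Let $z_l(x)$ be the preactivations of the minimizer, so that $\|z_l\|\le\Pi_l$. We thin the hidden layers in order, starting from $\tilde z_1=z_1$. Put $\gamma=1+M^{-1/2}$, and suppose that

$$\|\tilde z_l-z_l\|\le(\gamma^{l-1}-1)\Pi_l.$$

Write $W_{l+1}\sigma(\tilde z_l)$ as a sum over the neurons of layer $l$. By Cauchy–Schwarz, the $L^2$ norms of the summands add up to at most $\gamma^{l-1}\Pi_{l+1}$. Maurey's lemma gives $\tilde z_{l+1}$ using at most $M$ of these neurons, with

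$$\|\tilde z_{l+1}-z_{l+1}\|\le\big(M^{-1/2}\gamma^{l-1}+\gamma^{l-1}-1\big)\Pi_{l+1}=(\gamma^l-1)\Pi_{l+1}.$$

Thus $\tilde z_L\in\mathcal F_M$ and $\|\tilde z_L-\hat f\|\le2^L\Pi_L/\sqrt M$. ∎

### A.3 Exact recovery by two-layer tanh NNs (Theorem 2)

**Step 1: Reduce recovery to a certificate.**

A *response* is a family $\eta=(\eta_I)$ of smooth maps from the unit ball of $\mathbb R^s$ to $\mathbb R^I$, one for each group. Let $\|\eta\|_{C^2}$ be the largest operator norm of their derivatives of order at most two.

Call $\eta$ *empirical* if, for some $r\in\mathbb R^n$,

$$\eta_I(\kappa)=\Big(\sum_tr_t\,\sigma(\kappa\cdot x_t^{(j)})\Big)_{j\in I}.$$

Empirical responses are odd in $\kappa$. For any network with units $(I,\kappa,a)$, they satisfy

$$\sum_tr_tf_\theta(x_t)=\sum_{\rm units}a\cdot\eta_I(\kappa).\tag{5}$$

Let $(I_i,\kappa_i,a_i)$ now denote the target's units, and put $e_i=a_i/|a_i|$. Let $\mathcal V$ be the space of tuples $v=(\alpha_i,\tau_i)_{i\le k}$ with $\alpha_i\in\mathbb R^{I_i}$ and $\tau_i\in\kappa_i^\perp$, normed by $|v|_{\mathcal V}=\max_i(|\alpha_i|+|\tau_i|)$. Define

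$$\mathcal T\eta=\big(\eta_{I_i}(\kappa_i),\ (I_s-\kappa_i\kappa_i^{\mathsf T})\nabla(e_i\cdot\eta_{I_i})(\kappa_i)\big)_i,\qquad v^*=(e_i,0)_i .$$

We will prove that the following hold with high probability.

- **(a)** $\mathcal T$ maps the empirical responses onto $\mathcal V$.
- **(b)** Some empirical $\hat\eta$ has $\mathcal T\hat\eta=v^*$, and $|\hat\eta_I(\kappa)|<1$ unless $(I,\kappa)=(I_i,\pm\kappa_i)$ for some $i$.

These imply part (i). By (5) and (b), every interpolant has $P\ge\sum_i|a_i|$, with equality only if all its nonzero units use the target's groups and kernels, up to sign. For such an interpolant, let $\delta a_i$ be the differences in output weights after merging duplicates. Equation (5) gives $\sum_i\delta a_i\cdot\eta_{I_i}(\kappa_i)=0$ for every empirical $\eta$. By (a), all $\delta a_i$ vanish.

**Step 2: Construct population responses.**

Fix an odd integer $p\ge8/\beta^2+5$. Let $m(\rho)=\mathbb E\,\sigma^{(p)}(\rho Z)$. The formula $\tanh z=\int_0^\infty\sin(\omega z)/\sinh(\pi\omega/2)\,d\omega$ gives

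$$\rho^pm(\rho)=\mathbb E[\tanh(\rho Z)\mathrm{He}_p(Z)]=(-1)^{(p-1)/2}\int_0^\infty\frac{z^pe^{-z^2/2}}{\rho\sinh(\pi z/(2\rho))}\,dz .$$

The denominator has strictly negative derivative in $\rho$. Hence $m(1)\ne0$, and $\gamma(\rho)=\rho^pm(\rho)/m(1)$ increases from $0$ to $1$ on $[0,1]$, with $\gamma'(1)>0$. There is therefore $c_0\in(0,1]$ with $\gamma(\rho)\le1-c_0(1-\rho)$. Consequently,

$$\gamma(\rho)\,z\le1-c_0(1-\rho z)\qquad(0\le\rho,z\le1).\tag{6}$$

For $v\in\mathcal V$, define the polynomial

$$g_v(x)=\frac1{m(1)}\sum_i\sum_{j\in I_i}\Big[\alpha_{ij}\mathrm{He}_p(\kappa_i\cdot x^{(j)})+e_{ij}\mathrm{He}_{p-1}(\kappa_i\cdot x^{(j)})\,\tau_i\cdot x^{(j)}\Big].$$

Its response is $\eta^v_I(\kappa)=(\mathbb E[g_v(x)\sigma(\kappa\cdot x^{(j)})])_{j\in I}$. Gaussian integration by parts gives

$$\eta_I^v(\kappa)=\frac{m(|\kappa|)}{m(1)}\sum_{i:I_i=I}(\kappa_i\cdot\kappa)^{p-1}\big[(\kappa_i\cdot\kappa)\alpha_i+(\tau_i\cdot\kappa)e_i\big].\tag{7}$$

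The function $m(|\kappa|)=\mathbb E\,\sigma^{(p)}(\kappa\cdot x^{(1)})$ has $C^2$ norm at most $C$. So the $i$th term of (7) and its first two derivatives are bounded by $C|v|_{\mathcal V}|\kappa_i\cdot\kappa|^{p-3}$.

For any set $U$ of target units in one group, any $|\kappa|\le1$ and any $q\ge p-3$, we claim

$$\sum_{i\in U}|\kappa_i\cdot\kappa|^q\le\max_{i\in U}|\kappa_i\cdot\kappa|^{q-2}+o(1).\tag{8}$$

Indeed, let $h=\lfloor d^{\beta/2}\rfloor$. By Gershgorin's theorem, the $h$ largest values of $(\kappa_i\cdot\kappa)^2$ sum to at most $1+d^{-\beta/2}$. Each remaining value is at most $2/h$, so those terms contribute at most $k(2/h)^{q/2}=o(1)$.

We conclude that

$$\|\eta^v\|_{C^2}\le C|v|_{\mathcal V},\qquad|\mathcal T\eta^v-v|_{\mathcal V}\le o(1)|v|_{\mathcal V},\qquad\|g_v\|\le C\sqrt k\,|v|_{\mathcal V}.\tag{9}$$

The first bound follows from (8). For the second, the $i$th term of (7) contributes exactly $(\alpha_i,\tau_i)$ at $\kappa_i$, and the others contribute at most $Ckd^{-\beta(p-3)}|v|_{\mathcal V}$. For the third, each unit contributes a polynomial of norm at most $C|v|_{\mathcal V}$. Two distinct units have inner product at most $Cd^{-\beta(p-2)}|v|_{\mathcal V}^2$, because every Wick pairing contains at least $p-2$ factors $\kappa_i\cdot\kappa_{i'}$.

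**Step 3: Estimate a response from one batch.**

Let $\mathcal Ev$ be the empirical response obtained by replacing the expectation in $\eta^v$ by an average over $n_0=\lceil R\log^{2p+6}d\rceil$ samples. We show that, for each fixed $v$, with high probability

$$\|\mathcal Ev-\eta^v\|_{C^2}\le C|v|_{\mathcal V}/\log d.\tag{10}$$

Assume $|v|_{\mathcal V}=1$, and truncate $g_v$ at $T=\sqrt k\log^{p+1}d$. By (9) and hypercontractivity, this changes no sampled value with high probability, and it changes $\eta^v$ negligibly in $C^2$.

A derivative of order $q\le2$, tested on unit vectors $e,u_1,\dots,u_q$, is an average of $g_vQ$, where

$$Q(x)=\sum_{j\in I}e_j\,\sigma^{(q)}(\kappa\cdot x^{(j)})\prod_{l=1}^q(u_l\cdot x^{(j)}).$$

The summands of $Q$ are independent. They are odd in $x$, hence centered, and have subexponential norms at most $C|e_j|$. Thus $Q$ has subexponential norm at most $C$.

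With $H=(s+b)\log^2d$, Bernstein's concentration inequality bounds the deviation of the truncated average by

$$CT\sqrt{H/n_0}\le C/\log d,$$

except with probability $2e^{-H}$.

When all $|x_t|\le d$, these averages and their expectations are $d^C$-Lipschitz in $(\kappa,e,u_1,u_2)$. A sufficiently fine net, over all groups, has $\exp(C(s+b)\log d)$ points. A union bound proves (10).

**Step 4: Correct the sampling error exactly.**

Take $B=\lceil\log^2d\rceil$ disjoint batches, with linear maps $\mathcal E_1,\dots,\mathcal E_B$. Any further samples receive weight zero. Define

$$v_0=v,\qquad v_l=v_{l-1}-\mathcal T\mathcal E_lv_{l-1},\qquad\mathcal Sv=\sum_{l=1}^B\mathcal E_lv_{l-1}.$$

Then $\mathcal S$ is linear, its values are empirical responses, and $\mathcal T\mathcal Sv=v-v_B$.

Since $v_{l-1}$ is independent of batch $l$, equations (9) and (10) give $|v_l|_{\mathcal V}\le o(1)|v_{l-1}|_{\mathcal V}$. For each fixed $v$, with high probability,

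$$|v_B|_{\mathcal V}\le2^{-B}|v|_{\mathcal V},\qquad\|\mathcal Sv-\eta^v\|_{C^2}\le o(1)|v|_{\mathcal V}.$$

Apply this to $v^*$ and to an orthonormal basis of $\mathcal V$, whose dimension is polynomial in $d$. It follows that $\mathcal S$ has operator norm at most $d^C$ and that $\mathrm{Id}-\mathcal T\mathcal S$ has negligible norm.

Hence $\mathcal T\mathcal S$ is invertible, which proves (a). Moreover, $\hat\eta=\mathcal S(\mathcal T\mathcal S)^{-1}v^*$ satisfies

$$\mathcal T\hat\eta=v^*,\qquad\|\hat\eta-\eta^{v^*}\|_{C^2}=o(1).\tag{11}$$

**Step 5: Verify the strict inequality in (b).**

For a unit vector $u$, equation (7) reads

$$\eta_I^{v^*}(\rho u)=\gamma(\rho)\sum_{i:I_i=I}(\kappa_i\cdot u)^pe_i .$$

Let $\delta>0$ be a small constant. First suppose that $|\kappa-\kappa_i|\le\delta$ for a target unit $i$ in group $I$. On this convex subset of the unit ball, write

$$\hat\eta_I=\psi e_i+\zeta,\qquad\psi(\rho u)=\gamma(\rho)(\kappa_i\cdot u)^p.$$

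The other kernels of the group have inner product at most $2\delta$ with $\kappa$ in absolute value. By (8) and (11), the $C^2$ norm of $\zeta$ on this set is at most $C(2\delta)^{p-5}+o(1)$. Fix $\delta$ so that this is at most $\epsilon=c_0/7$.

Put $h=1-\kappa_i\cdot\kappa$, so that $|\kappa-\kappa_i|^2\le2h$. By (11), $\zeta(\kappa_i)=0$ and $\nabla(e_i\cdot\zeta)(\kappa_i)$ is parallel to $\kappa_i$. Taylor's theorem gives

$$|e_i\cdot\zeta(\kappa)|\le2\epsilon h,\qquad|\zeta(\kappa)|^2\le2\epsilon^2h .$$

Also $\psi(\kappa)^2\le\psi(\kappa)\le1-c_0h$ by (6). Therefore

$$|\hat\eta_I(\kappa)|^2\le1-(c_0-4\epsilon-2\epsilon^2)h<1\qquad(\kappa\ne\kappa_i).$$

Oddness handles the neighborhood of $-\kappa_i$.

Now suppose that $\kappa=\rho u$ is farther than $\delta$ from every $\pm\kappa_i$ in the group. Let $z=\max_{i:I_i=I}|\kappa_i\cdot u|$, with $z=0$ if the group has no target unit. Then $1-\rho z\ge\delta^2/2$. By (8), (11) and (6),

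$$|\hat\eta_I(\kappa)|\le\gamma(\rho)z+o(1)\le1-c_0\delta^2/2+o(1)<1.$$

This proves (b), and hence part (i).

**Step 6: Prove part (ii).**

Properties (a) and (b) hold for at least one sufficiently large dataset. This has two consequences that do not depend on the data.

First, every parameter expressing $f^*$ has penalty at least $P^*=\sum_i|a_i|$.

Second, consider the manifold of $k$-unit networks with the target's groups and unit kernels. It has dimension $R-k$, and its tangent functions at the target are linearly independent. Indeed, differentiating (5) in a direction $(\delta a_i,\delta\kappa_i)$ gives the Euclidean pairing of $\mathcal T\eta$ with $(\delta a_i,|a_i|\delta\kappa_i)_i$. By (a), this vanishes for all empirical $\eta$ only in the zero direction.

The tangent functions are analytic in $x$. So $\nabla_\theta f_\theta(x)$, taken on this manifold, almost surely avoids any fixed proper subspace. If $n<R-k$, the nonzero vector $\nabla P$ and the $n$ sample gradients are thus almost surely linearly independent.

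The implicit function theorem now gives an interpolant with $P<P^*$. Hence no minimizer expresses $f^*$. ∎

### A.4 Error below the threshold (Theorem 3)

**Step 1: Bound the distance from $f^*$ to narrow networks.**

Fix $p>4/\beta^2+2$ with $\hat\sigma_p=\mathbb E[\sigma(Z)h_p(Z)]\ne0$. Identify the degree-$p$ Hermite space isometrically with symmetric tensors, and flatten these into $d^{\lfloor p/2\rfloor}\times d^{\lceil p/2\rceil}$ matrices. Any neuron projects to a multiple of $w^{\otimes p}$, so members of $\mathcal F_M$ give matrices of rank at most $M$.

The target gives $\hat\sigma_pU\operatorname{diag}(a)V^{\mathsf T}$, where the columns of $U$ and $V$ are tensor powers of the $w_i$. By incoherence and Gershgorin's theorem, $U^{\mathsf T}U$ and $V^{\mathsf T}V$ are both at least $I/2$. The target's matrix thus has $K$ singular values of size at least $|\hat\sigma_p|/2$. By the Eckart–Young theorem,

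$$\operatorname{dist}(f^*,\mathcal F_{\lfloor K/2\rfloor})\ge c\sqrt K.\tag{12}$$

**Step 2: Bound the distance from $\hat f$ to narrow networks.**

By Markov's inequality, $|y|^2\le AnK\log d$ with probability at least $1-1/\log d$.

The matrix with rows $w_i$ has squared operator norm at most $1+Kd^{-\beta}$. Hence $f^*$ is $A(\sqrt K+Kd^{-\beta/2})$-Lipschitz. Since $|\mathbb Ef^*|\le\sqrt{AK}$, Gaussian concentration gives, with high probability,

$$\max_t|y_t|\le C(\sqrt K+Kd^{-\beta/2})\log d.$$

Apply Theorem 1 with $\beta/2$ in place of $\beta$ and with $M=\lfloor K/2\rfloor$. For some constant $C'$,

$$\operatorname{dist}(\hat f,\mathcal F_M)\le\big(\sqrt{n/d}+\sqrt Kd^{-\beta/2}\big)\log^{C'}d .$$

When the exponent $C$ in Theorem 3 is large enough, this $M$ is admissible and the right side is $o(\sqrt K)$. Together with (12) and $\|f^*\|^2\le AK$, this proves the theorem. ∎

### A.5 An oscillating target (Proposition 1)

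**Step 1: Estimate $R_\varepsilon(f^*)$.**

The squared Hermite coefficient of $\sin(\omega Z)$ at odd degree $q$ is $e^{-\omega^2}\omega^{2q}/q!$. With $M=\lceil\omega^2\rceil$, the degrees at least $2M$ carry total weight $o(1)$.

All odd Taylor coefficients of tanh are nonzero. Solving a Vandermonde system shows that every odd polynomial of degree less than $2M$ is an $L^2$ limit, as $\epsilon\to0$, of combinations of $\tanh(i\epsilon Z)$ with $1\le i\le M$. Thus $\operatorname{dist}(f^*,\mathcal F_M)=o(1)$.

**Step 2: Estimate the error of $\hat f$.**

Let $|w|\le1$, and condition on the component of $x$ orthogonal to $e$. In the remaining Gaussian integral of $e^{\mathrm i\omega\,e\cdot x}\tanh(w\cdot x)$, shift the contour upward by one. Since $|\tanh z|\le2$ for $|\operatorname{Im}z|\le1$, we obtain

$$\big|\mathbb E[f^*(x)\tanh(w\cdot x)]\big|\le4e^{-\omega}.$$

By (4), the output weights of $\hat f$ sum in absolute value to at most $d^C$. Hence $\mathbb E[f^*\hat f]$ is negligible, and $\|\hat f-f^*\|^2\ge\|f^*\|^2-o(1)$. ∎
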